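# The maximum number of modes of a pseudo-Dirichlet posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse mixture models can be fitted by EM under the pseudo-Dirichlet prior, the Bayesian counterpart of the log-sum penalty. The resulting M-step objective is not concave. Larsson and Ugander showed that it is still unimodal when the data outweigh the prior. We ask how many local maxima it can have in general, and we find the exact answer. With $K\ge 3$ mixture components the objective can have $2^K-1$ stationary points, but it never has more than $3K-5$ local maxima, whatever the counts and hyperparameters. The value $3K-5$ is attained for every $K\ge3$. For symmetric priors the maximum is $K+1$. The upper bound comes from continuing the Lagrange multiplier into the complex plane and applying the argument principle to all components jointly. The lower bound comes from an explicit construction on many scales.

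## 1 Introduction

In a topic model such as Probabilistic Latent Semantic Analysis (PLSA) [1], each document is described by a probability vector over $K$ topics, and one would often like most entries of this vector to be negligible. No convex penalty prefers all vertices of the simplex to its center, so this preference leads to non-convex optimization [2]. Larsson and Ugander [3] encoded it in the pseudo-Dirichlet prior, which corresponds to the log-sum penalty of [4]. For a symmetric prior with concentration $\alpha$, they used the Mountain Pass Theorem to show that the M-step has a single stationary point whenever the document has more than $(1-\alpha)K$ words.

Short documents and strong priors fall outside this result. So do priors that treat the topics unequally, which the definition in [3] allows and which are known to be useful in topic modeling [5]. It is natural to ask how bad the M-step can become in these cases: how many local maxima can it have? One might guess $K+1$, with one near each vertex and one in the middle. One might instead guess exponentially many, with one for each sparsity pattern. We show that the answer for $K\ge3$ is

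$$3K-5 .$$

We are not aware of earlier work on this question, but two general methods bear on it. The first counts all complex stationary points of a product of powers of linear forms [6, 7, 8]. Here it gives $2^K-1$, and we will see that all of these points can lie in the simplex. The second bounds the number of real zeros of a sum of radicals, and it applies once the problem has been reduced to $K$ scalar equations. The closest such result is due to Binyamini, Kiro, Logunov, Novikov and Zakharov [9], who bound by $2n$ the number of zeros of a combination of $n$ square roots of nonnegative quadratics. Our quadratics have real roots, and one of our equations can have $4K-9$ solutions. Any worst-case estimate applied to the equations one at a time therefore gives at best a bound of order $K^2$.

Our proof treats the $K$ equations together. It builds on three classical ideas. The first is that a locally optimal allocation among S-shaped returns places at most one coordinate in its convex range [10]. The second is to count local optima through a scalar equation for the multiplier, as in the trust region problem [11]. The third is to count real zeros by following a function along its branch cuts, as in Petrov's method for Abelian integrals [12]. The new point is that the winding numbers of all $K$ equations are computed from disjoint sets of zeros of a single real function.

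Section 2 sets up the M-step. Section 3 attaches an interval to each topic and describes the stationary points in terms of these intervals. Section 4 proves the upper bounds, and Section 5 constructs posteriors with $3K-5$ modes. Section 6 discusses the scope of the results.

## 2 Background and preliminaries

### 2.1 The M-step objective

The pseudo-Dirichlet density on the simplex is proportional to $\prod_z(\epsilon_z+x_z)^{\alpha_z-1}$. Throughout, $K\ge2$, $\alpha_z\in\mathbb R$ and $\epsilon_z>0$. The prior is *symmetric* if $\alpha_z$ and $\epsilon_z$ do not depend on $z$. For a given document the E-step produces expected topic counts $c_z>0$, and the M-step maximizes

$$G(\boldsymbol x)=\sum_{z=1}^K\Big[c_z\log x_z-\beta_z\log(\epsilon_z+x_z)\Big],\qquad \beta_z=1-\alpha_z, \tag{1}$$

over probability vectors $\boldsymbol x$. Up to a constant, $G$ is the log-posterior of a multinomial parameter given the counts. The update of a topic's word distribution has the same form. We call a local maximum of $G$ on the simplex a *mode*. Since $G\to-\infty$ at the boundary, there is always at least one.

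It is convenient to work on $\Delta_m=\{\boldsymbol x: x_z>0,\ \sum_z x_z=m\}$ for arbitrary $m>0$. This adds no generality, since the substitution $\boldsymbol x=m\boldsymbol y$ gives the problem on $\Delta_1$ with $\epsilon_z$ replaced by $\epsilon_z/m$.

Put $a_z=\beta_z-c_z$. A point of $\Delta_m$ is stationary if and only if, for some $\mu\in\mathbb R$,

$$-\frac{\partial G}{\partial x_z}=\frac{a_zx_z-c_z\epsilon_z}{x_z(x_z+\epsilon_z)}=\mu\qquad\text{for all }z. \tag{2}$$

The following lemma lets us restrict attention to the case

$$a_z>0\ \text{ for all }z,\qquad \sum_z\frac{c_z\epsilon_z}{a_z}<m. \tag{3}$$

**Lemma 1** *If (3) holds, every stationary point has $\mu>0$. If (3) fails, there is exactly one stationary point, and it has $\mu\le0$.*

**Proof.** By (2), $\mu$ has the sign of $a_zx_z-c_z\epsilon_z$ for every $z$. Hence $\mu>0$ implies (3). If (3) holds, then $\mu\le0$ would give $\sum_z x_z<m$, which is impossible.

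For $\mu\le0$, equation (2) reads
$$|\mu|(x_z+\epsilon_z)+a_z-c_z\epsilon_z/x_z=0 .$$
The left side is strictly increasing in both $x_z$ and $|\mu|$. So $\mu$ determines $\boldsymbol x$, and a larger $|\mu|$ makes every coordinate smaller. At most one such point lies in $\Delta_m$. Finally, the global maximizer is a stationary point. $\square$

### 2.2 The algebraic count

For generic exponents, the number of complex stationary points of a product of powers of real affine forms equals the number of bounded regions of the associated essential hyperplane arrangement [6, 7]. Our arrangement consists of the hyperplanes $x_z=0$ and $x_z=-\epsilon_z$ inside $\{\sum_z x_z=m\}$. In a bounded region, a nonempty set of coordinates is positive and each remaining coordinate lies in $(-\epsilon_z,0)$. The count is therefore $2^K-1$. Our proofs do not use this fact.

## 3 The bands of a pseudo-Dirichlet posterior

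Assume (3), and write $s=1/\mu>0$. Then (2) becomes

$$x_z^2-(a_zs-\epsilon_z)x_z+c_z\epsilon_zs=0. \tag{4}$$

The discriminant of (4) is

$$(a_zs+\epsilon_z)^2-4\beta_z\epsilon_zs=a_z^2(s-p_z)(s-q_z), \tag{5}$$

where

$$q_z=\frac{\epsilon_z}{(\sqrt{\beta_z}+\sqrt{c_z})^2},\qquad p_z=\frac{\epsilon_z}{(\sqrt{\beta_z}-\sqrt{c_z})^2}. \tag{6}$$

**Definition 1** *The* band *of topic $z$ is the interval $[q_z,p_z]$, and its* weight *is $a_z$. We write $p=\max_z p_z$.*

For complex $s$ with $\operatorname{Im}s\ge0$, define

$$D_z(s)=a_z\sqrt{s-p_z}\,\sqrt{s-q_z},\qquad x_z^\pm(s)=\tfrac12\big(a_zs-\epsilon_z\pm D_z(s)\big),$$

where each square root has argument in $[0,\pi/2]$. These functions are continuous on the closed upper half-plane and holomorphic in its interior, and $x_z^\pm(s)$ are the roots of (4).

On the real axis, $D_z$ is negative to the left of its band, purely imaginary on it, and positive to the right. We set $\rho_z(t)=\operatorname{Im}D_z(t)$. This is positive in the interior of the band and zero elsewhere. If $t$ lies outside the band, at distance $u$ from its midpoint, and the band has half-length $r$, then

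$$D_z'(t)=\frac{a_zu}{(u^2-r^2)^{1/2}}>a_z,\qquad D_z'''(t)=\frac{3a_zr^2u}{(u^2-r^2)^{5/2}}>0. \tag{7}$$

For a set $T$ of topics, let $\boldsymbol x(T,s)$ have coordinates $x_z^+(s)$ for $z\in T$ and $x_z^-(s)$ for $z\notin T$. Let $F_T(s)$ be the sum of these coordinates minus $m$. We abbreviate $F_\emptyset$ to $F_0$ and $F_{\{j\}}$ to $F_j$, so that

$$F_0=\sum_z x_z^--m,\qquad F_T=F_0+\sum_{j\in T}D_j .$$

As $|s|\to\infty$ we have $x_z^+\sim a_zs$, while $x_z^+x_z^-=c_z\epsilon_zs$. Consequently

$$F_0(s)\to\sum_z\frac{c_z\epsilon_z}{a_z}-m<0,\qquad F_j(s)=a_js+O(1),\qquad F_j'(s)\to a_j. \tag{8}$$

**Lemma 2** *Assume (3).*

*(i) The stationary points are the points $\boldsymbol x(T,s)$ with $s\ge p$ and $F_T(s)=0$. There are finitely many. When $s>p$, the point determines the pair $(T,s)$.*

*(ii) Let $s>p$ be a simple zero of $F_T$. Then $\boldsymbol x(T,s)$ is a mode if and only if either $T=\emptyset$, or $|T|=1$ and $F_T'(s)>0$. Such a mode is nondegenerate.*

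**Proof.** For $s>0$ the roots of (4) have positive product. A positive root therefore exists exactly when (5) is nonnegative and $s>\epsilon_z/a_z=\sqrt{p_zq_z}$, that is, when $s\ge p_z$. Both roots are then positive, and they differ if $s>p_z$. Each $F_T$ is semialgebraic, analytic on $(p,\infty)$, and nonzero for large $s$. It thus has finitely many zeros in $[p,\infty)$, and (i) follows.

For (ii), let $\dot x_z$ be the derivative in $s$ of the $z$th coordinate of $\boldsymbol x(T,s)$. By (7), $\dot x_z>0$ for $z\in T$ and $\dot x_z<0$ for $z\notin T$. Differentiating $\partial G/\partial x_z=-1/s$ gives $\partial^2G/\partial x_z^2=1/(s^2\dot x_z)$. Up to a positive factor, the Hessian is therefore the form $\sum_z v_z^2/\dot x_z$ restricted to $\sum_z v_z=0$.

This form is negative definite if $T=\emptyset$, and it takes a positive value if $|T|\ge2$. If $T=\{j\}$, the Cauchy–Schwarz inequality shows that its maximum for given $v_j$ is
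$$v_j^2\Big(\frac1{\dot x_j}-\frac1{\sum_{z\ne j}|\dot x_z|}\Big).$$
The bracket has the sign of $-F_j'(s)$. So the form is negative definite if $F_j'(s)>0$, and it takes a positive value if $F_j'(s)<0$. $\square$

One consequence is that the algebraic count cannot be lowered by restricting to the simplex.

**Proposition 1** *If $\beta_z>c_z$ for all $z$ and $m$ is large enough, then $G$ has at least $2^K-1$ stationary points in $\Delta_m$.*

**Proof.** For large $m$, condition (3) holds and $F_T(p)<0$ for all $T$. If $T\neq\emptyset$, then $F_T(s)\to\infty$, so $F_T$ has a zero in $(p,\infty)$. $\square$

## 4 Counting the modes

Only values $s\ge p$ correspond to points of the simplex. We will nevertheless count the modes by studying the rest of the real axis, through the function

$$U(t)=\operatorname{Re}F_0(t),\qquad t\in\mathbb R .$$

Removing the endpoints of the bands splits $\mathbb R$ into open intervals, which we call *cells*. The *depth* of a cell is the number of bands containing it. Topic $j$ *dominates* at $t$ if

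$$\operatorname{Im}F_j(t)=\tfrac12\Big(\rho_j(t)-\sum_{z\ne j}\rho_z(t)\Big)>0. \tag{9}$$

At most one topic dominates at any point. Wherever $j$ dominates, $D_j$ is purely imaginary, and so $\operatorname{Re}F_j=U$ there.

We say that the problem is in *general position* if the following conditions hold.

(a) The $2K$ endpoints are distinct.

(b) For every $T$, we have $F_T(p)\ne0$, and the zeros of $F_T$ in $(p,\infty)$ are simple.

(c) Every zero of $U$ lies in a cell and is simple. If that cell has depth one or two, some topic dominates at the zero.

With the other parameters fixed, (b) holds for all but finitely many $m$. Indeed, $F_T+m$ is semialgebraic and independent of $m$, so it has finitely many critical values. Given (a), the same is true of (c). In a cell of depth one, some topic always dominates. In a cell of depth two, this fails only where the two nonzero values $\rho_z(t)$ agree, and by (a) that is a nontrivial polynomial equation. So (c) only requires $m$ to avoid finitely many values of the function $U+m$.

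In general position, let $N_0$ be the number of zeros of $F_0$ in $(p,\infty)$. For $j\ge1$, let $N_j$ be the number of zeros of $F_j$ in $(p,\infty)$ at which $F_j'>0$. By Lemma 2, the number of modes is $N_0+N_1+\dots+N_K$. This formula uses only (b).

**Lemma 3** *Each cell contains at most one zero of $U$ at which $U'>0$. On a cell of depth zero, $U'<0$.*

**Proof.** On a cell,
$$2U'(t)=\sum_z a_z-\sum_{z:\ t\notin[q_z,p_z]}D_z'(t).$$
By (7), this function is concave, and it is negative when the second sum runs over all topics. By concavity, the part of the cell where $U'>0$ is an interval. On this interval $U$ vanishes at most once. $\square$

The next lemma links the modes to the zeros of $U$. It uses the argument principle [13] in the following form. Suppose $\phi$ is continuous on a closed half-disc, holomorphic inside, and different from $y$ on the boundary. Then the number of interior solutions of $\phi=y$, with multiplicity, equals the winding number about $y$ of the image of the boundary. The winding number is the signed number of crossings of this curve with a ray from $y$.

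**Lemma 4** *Assume (3) and general position. Let $Z_j$ be the set of zeros of $U$ at which topic $j$ dominates. Then*
$$N_j\le1-\sum_{t\in Z_j}\operatorname{sgn}U'(t).$$

**Proof.** Let $s_0$ be one of the zeros counted by $N_j$. Near $s_0$, the function $F_j$ extends holomorphically and is invertible. For small $\delta>0$, the equation $F_j(s)=i\delta$ thus has a solution $s_0+i\delta/F_j'(s_0)+O(\delta^2)$, which lies in the open upper half-plane. Fix $\delta$ so small that these $N_j$ solutions are distinct, and that $\delta<\operatorname{Im}F_j(t)$ for all $t$ in the finite set $Z_j$.

Traverse the boundary of a large upper half-disc centered at $0$ counterclockwise. We count the crossings of its image under $F_j$ with the ray $\mathcal R=\{iy:y\ge\delta\}$. A crossing from right to left counts $+1$, and one from left to right counts $-1$.

By (8), the image of the circular arc crosses $\mathcal R$ once, far above $i\delta$, and contributes $+1$.

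For real $t$, if $F_j(t)\in\mathcal R$, then $j$ dominates at $t$ and $U(t)=\operatorname{Re}F_j(t)=0$. Hence $t\in Z_j$. Conversely, for each $t\in Z_j$ the point $F_j(t)$ lies on $\mathcal R$, strictly above $i\delta$. Since $\operatorname{Re}F_j=U$ near $t$, this crossing contributes $-\operatorname{sgn}U'(t)$.

The image therefore avoids $i\delta$ and has winding number $1-\sum_{t\in Z_j}\operatorname{sgn}U'(t)$ about it. By the argument principle, this number is at least $N_j$. $\square$

Summing over the topics now gives the upper bound.

**Theorem 1** *For all $c_z>0$, $\epsilon_z>0$ and $\alpha_z\in\mathbb R$, the function $G$ has at most $3K-5$ modes if $K\ge3$, and at most two if $K=2$. More precisely, if (3) holds and the endpoints of the bands are distinct, there are at most $K+\tau$ modes, where $\tau$ is the number of cells of depth at least three.*

**Proof.** By Lemma 1 we may assume (3). There are finitely many stationary points, so every mode is a strict local maximum. Around each mode choose a small closed ball, with the balls disjoint, such that $G$ is smaller on its boundary than at its center. After a sufficiently small change of parameters, each ball still contains a mode. We may therefore perturb the $\epsilon_z$ to obtain (a), and then perturb $m$ to obtain (b) and (c). The second perturbation leaves the bands, and hence $\tau$, unchanged.

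The function $U$ is continuous, has only simple zeros, and is negative near $\pm\infty$ by (8). Hence

$$\sum_{t:\ U(t)=0}\operatorname{sgn}U'(t)=0. \tag{10}$$

We split the zeros of $U$ into three classes.

* **Zeros in cells of depth zero.** Each contributes $-1$ to (10), by Lemma 3. Since $U=F_0$ on $(p,\infty)$, their total contribution is at most $-N_0$.
* **Zeros at which some topic dominates.** These form the disjoint sets $Z_1,\dots,Z_K$. By Lemma 4, their total contribution is at most $\sum_j(1-N_j)$.
* **All other zeros.** By (c), these lie in cells of depth at least three. By Lemma 3, their total contribution is at most $\tau$.

Adding the three estimates gives
$$0\le-N_0+\sum_{j=1}^K(1-N_j)+\tau ,$$
so there are at most $K+\tau$ modes.

There are $2K+1$ cells. The two unbounded cells have depth zero, and adjacent cells differ in depth by one. The first three and the last three cells therefore have depth at most two. Thus $\tau\le2K-5$ for $K\ge3$, while $\tau=0$ for $K=2$. $\square$

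The number $\tau$ can be computed at the start of an M-step by sorting the numbers (6). In particular, there can be more modes than topics only if three bands overlap.

For the symmetric priors used in [3], the bands are nested, and a convexity argument gives a smaller bound.

**Theorem 2** *Under a symmetric prior, $G$ has at most $K+1$ modes. This is attained for every $K\ge3$.*

**Proof.** As before, we may assume (3) and, after perturbing $m$, condition (b). Let $c_1$ be the largest count, so that $a_1\le a_z$ and $p=p_1$. For $s>p$, (5) gives
$$\frac{D_z^2}{D_1^2}-1=\frac{a_z-a_1}{a_1^2}\cdot\frac{s}{s-p_1}\cdot\frac{(a_z+a_1)s+2\epsilon}{s-q_1}.$$
The right side is nonnegative and nonincreasing. Hence $D_1/D_z$ is at most one and nondecreasing. From $D_z''=-4\beta c_z\epsilon^2/D_z^3$ we obtain
$$F_j''=2\beta\epsilon^2\Big(\sum_{z\ne j}\frac{c_z}{D_z^3}-\frac{c_j}{D_j^3}\Big).$$

For $j\neq1$, the term $z=1$ is at least $c_j/D_j^3$. So $F_j$ is convex, and $N_j\le1$.

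For $j=1$, the function $D_1^3F_1''$ is nondecreasing. So $F_1$ is concave and then convex, where either piece may be empty. Each piece has at most one zero with positive derivative, which gives $N_1\le2$. Since $F_0$ is strictly decreasing, $N_0\le1$. If $N_0=1$, then $F_1(p)=F_0(p)>0$, and the concave piece has no zero with positive derivative. In all cases $N_0+N_1\le2$, which proves the bound.

For sharpness take $c_z=1$, $\beta=4$ and $\epsilon=1$. Then $p=1$ and $x_z^\pm(p)=1$. If $m=K$, then (3) holds and $F_0(p)=F_j(p)=0$. Moreover $F_j'=\frac12\big(3K-(K-2)D_1'\big)\to-\infty$ as $s\downarrow p$, so each $F_j$ takes a negative value. Decrease $m$ slightly, to a value satisfying (b). Each $F_j$ still takes a negative value, and now $F_0(p)>0$. By (8), all of $N_0,\dots,N_K$ are positive. $\square$

## 5 Attaining the bound

Equality in Theorem 1 requires all but six cells to have depth at least three. We arrange this with two very wide bands and a chain of $K-2$ bands, each overlapping the next.

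We first show that bands and weights can be chosen freely. Take any $a_z>0$, $q_z<p_z\le0$ and $\eta\in\mathbb R$. Define $D_z$ as in Section 3, and for $s\ge0$ put

$$E_z(s)=D_z(s)-D_z(0)-a_zs,\qquad \Phi_j(s)=2D_j(s)-\sum_{z=1}^KE_z(s)-\eta .$$

Each $E_z$ is nonnegative by (7), and it is bounded because $D_z(s)\le a_z(s-q_z)$. Hence $\Phi_j(s)\to\infty$ as $s\to\infty$.

We say that a function *has $r$ rises* if it takes the strict signs $-,+,\dots,-,+$ at some points $0<s_1<\dots<s_{2r}$. If the pointwise limit of a family of functions has $r$ rises, then eventually so do the functions themselves. Also, $\Phi_j$ has a rise as soon as it takes a negative value.

**Lemma 5** *Suppose that $\Phi_j$ has $r_j$ rises for each $j$, with $\sum_jr_j\ge1$. Then for any $b>-\min_zq_z$ there is a problem (1) on some $\Delta_m$, with*
$$\epsilon_z=a_z\sqrt{(p_z+b)(q_z+b)}, \tag{11}$$
*that has at least $\sum_jr_j$ nondegenerate modes.*

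**Proof.** Define $\beta_z>c_z>0$ by
$$\sqrt{\beta_z}+\sqrt{c_z}=\sqrt{\frac{\epsilon_z}{q_z+b}},\qquad \sqrt{\beta_z}-\sqrt{c_z}=\sqrt{\frac{\epsilon_z}{p_z+b}} .$$
Then $\beta_z-c_z=a_z$, and the band of topic $z$ is $[q_z+b,p_z+b]$. The difference $2F_j(s+b)-\Phi_j(s)$ depends on neither $s$ nor $j$. Choose the real number $m$ so that this difference vanishes.

Some $\Phi_j$ has a positive zero. At this zero $m$ is a sum of positive roots of (4), so $m>0$ and there is a stationary point with $\mu>0$. By Lemma 1, condition (3) holds. Now perturb $m$ to obtain (b), keeping (3) and all the rises. Each rise then contains a zero of $F_j$ with positive derivative, and Lemma 2 applies. $\square$

The next lemma describes one junction of the chain. For $\theta>0$ let

$$P(\sigma)=\sqrt{\sigma(1+\sigma)}-\sigma,\qquad Q(\sigma)=\sqrt{\sigma+\theta}-\sqrt\theta .$$

**Lemma 6** *There are $\theta\in(\frac14,1)$ and $\gamma>1$ such that $J(\sigma)=\sqrt\sigma-\gamma P(\sigma)-\gamma Q(\sigma)$ has two rises.*

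**Proof.** Start with $\gamma=1$. For $\theta=\frac14$ we have $J(1)=\frac52-\sqrt2-\frac{\sqrt5}2<0$. Fix $\theta$ slightly above $\frac14$, so that $J(1)$ is still negative. Then
$$\lim_{\sigma\to0}\frac{J(\sigma)}\sigma=1-\frac1{2\sqrt\theta}>0,\qquad\lim_{\sigma\to\infty}J(\sigma)=\sqrt\theta-\frac12>0 .$$
So $J$ has the signs $+,-,+$ at three points. These signs persist when $\gamma$ is raised slightly above one. We then have $J(\sigma)/\sqrt\sigma\to1-\gamma<0$ as $\sigma\to0$, which supplies an initial negative sign. $\square$

**Lemma 7** *For every $k\ge1$ there are $k$ bands in $(-\infty,0)$, positive weights, and $\eta>0$ such that $f-\eta$ has $2k$ rises, where*
$$f(s)=\sqrt s-\sum_{z=1}^kE_z(s).$$

**Proof.** Take $\theta$ and $\gamma$ from Lemma 6. For $L>1$ set
$$q_z=-L^z,\qquad p_z=-\theta L^{z-1},\qquad a_z=\gamma L^{-z/2},$$
so that
$$D_z(s)=\gamma\sqrt{(s+\theta L^{z-1})(1+sL^{-z})}.$$
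From $D_z(s)\le a_z(s+L^z)$, and from the concavity of $D_z$ on $[0,\infty)$, we get
$$0\le E_z(s)\le\gamma L^{z/2},\qquad E_z(s)\le sD_z'(0)\le\frac{\gamma s}{\sqrt{\theta L^{z-1}}}. \tag{12}$$

Fix $\sigma>0$ and $l\in\{0,\dots,k\}$, and let $L\to\infty$. By (12), $L^{-l/2}E_z(\sigma L^l)$ tends to zero if $z<l$ or $z>l+1$. Direct substitution shows that it tends to $\gamma P(\sigma)$ if $z=l$, and to $\gamma Q(\sigma)$ if $z=l+1$. Therefore

$$L^{-l/2}f(\sigma L^l)\to\begin{cases}\sqrt\sigma-\gamma Q(\sigma),&l=0,\\ J(\sigma),&1\le l\le k-1,\\ \sqrt\sigma-\gamma P(\sigma),&l=k.\end{cases}$$

The first limit is positive for small $\sigma$. The second has two rises. The third is negative for small $\sigma$ and positive for large $\sigma$.

Fix finitely many values of $\sigma$ that exhibit these signs. For large $L$, the corresponding points $\sigma L^l$ are ordered by $l$, and $f$ has the limiting sign at each of them. So $f$ takes a positive value, followed by $2(k-1)+1$ rises. Subtracting a small $\eta>0$ preserves these signs. Since $f(0)=0$, it also creates a negative value near zero, and hence one more rise. $\square$

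**Theorem 3** *For every $K\ge3$ there is a nonempty open set of parameters $(c_z,\alpha_z,\epsilon_z)_{z\le K}$ for which $G$ has exactly $3K-5$ modes on the probability simplex. The counts can be taken to be integers.*

**Proof.** Let $k=K-2$. Take the first $k$ bands, their weights, and $\eta$ from Lemma 7, and put $B=\max_{z\le k}D_z(1)$. Give topics $K-1$ and $K$ the band $[-\Lambda,0]$, with weights $B/\sqrt\Lambda$ and $(B+1)/\sqrt\Lambda$ respectively.

As $\Lambda\to\infty$, both $D_{K-1}(s)$ and $E_{K-1}(s)$ tend to $B\sqrt s$. Likewise both $D_K(s)$ and $E_K(s)$ tend to $(B+1)\sqrt s$. Hence

$$\Phi_K(s)\to f(s)-\eta,\qquad \lim\Phi_{K-1}(1)\le-1,\qquad \lim\Phi_j(1)\le2D_j(1)-(2B+1)\le-1\quad(j\le k).$$

For large $\Lambda$, the function $\Phi_K$ therefore has $2k$ rises, and each of the other $K-1$ functions has a rise. Lemma 5 gives at least
$$2(K-2)+(K-1)=3K-5$$
nondegenerate modes, and we rescale to $m=1$. These modes persist on an open set of parameters, and by Theorem 1 there are no others.

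Finally, choose parameters in this set with rational counts. Multiplying every $c_z$ and $\beta_z$ by a common denominator multiplies $G$ by a positive constant and makes the counts integers. $\square$

The same chain shows that Theorem 2 fails even when only the concentration parameters vary across topics.

**Proposition 2** *For every $k\ge1$ there are $K$, counts, and a prior with $\epsilon_1=\dots=\epsilon_K$ for which $G$ has at least $K+2k-1$ modes.*

**Proof.** Start from Lemma 7. Add a single band $[-\Lambda,0]$ of weight $\Lambda^{-1/2}$, and let $b=2\Lambda$. Replace the $z$th band of the chain by $\lfloor a_z/a_z'\rfloor$ copies of itself, each of weight
$$a_z'=\sqrt{\frac{2\Lambda}{(p_z+b)(q_z+b)}} .$$
Let $K$ be the resulting number of bands. Formula (11) now gives the value $\sqrt{2\Lambda}$ for every topic.

As $\Lambda\to\infty$ we have $a_z'\to0$, so the total weight of the copies tends to $a_z$. Since $E_z$ is proportional to the weight, the function $\Phi$ of the wide band tends pointwise to $f-\eta$. For each copy, $\Phi(1)\le2(a_z'/a_z)D_z(1)-\eta$, which is eventually negative. Lemma 5 yields at least $2k+(K-1)$ modes. $\square$

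## 6 Discussion

We have determined the largest number of local maxima of the pseudo-Dirichlet M-step. With the eight topics used in the experiments of [3], there can be 255 stationary points. At most 19 of them are modes, and at most 9 if the prior is symmetric. Our extremal examples use hyperparameters spread over many orders of magnitude, and we do not suggest that they are typical.

The linear bound depends on the multinomial likelihood as well as on the penalty. Suppose the likelihood is replaced by a squared error, and consider
$$-\frac\kappa2\sum_z\Big(x_z-\frac1K\Big)^2-\sum_z\log(\epsilon+x_z)$$
on the closed simplex, with $\kappa>K^2$ and $1/\epsilon>\kappa+K$. At the barycenter of any face, this function is stationary along the face, with negative definite Hessian there. It also strictly decreases to first order in every direction leaving the face. It therefore has at least $2^K-1$ local maxima.

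Our results concern a single M-step, or equivalently the posterior of one multinomial parameter. They do not bound the number of local maxima of the full mixture posterior, in which the topic assignments are summed out. For Latent Dirichlet Allocation, the corresponding MAP problem is NP-hard even for a single document [14].

One intermediate case remains open. For priors with a common $\epsilon$ and unequal $\alpha_z$, the number of modes is at most $3K-5$ by Theorem 1, and its excess over $K$ is unbounded by Proposition 2. We do not know the exact maximum in this case.
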